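\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title[Stable limit and Berry-Ess\'een exponent]{Stable limit and Berry-Ess\'een exponent for the Parameter Estimation of Fractional Langevin Equations with the Hurst Parameter $H\in(0,\frac12)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Langevin equation with a polynomial, possibly non-convex, potential and a fractional noise with $H\in(0,\frac12)$. We show that the asymptotic law of the least squares drift estimator is governed by the positive zero $\alpha\in(1,\infty]$ of the moment Lyapunov exponent. If $\alpha<2$, the limit is a totally skewed $\alpha$-stable law. If $\alpha>2$, it is normal, and for $\alpha\le3$ the exact Berry-Ess\'een exponent is $(\alpha-2)/2$. In a double-well potential every $\alpha\in(1,\infty)$ occurs. The main ingredient is a tail theorem of Kesten--Goldie type for the derivative of the non-Markovian flow.
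\end{abstract}
\maketitle

\section{Introduction}
We study the estimation of $\theta>0$ in the Langevin equation
\begin{equation}\label{sde}
\dif X_t=-\theta f(X_t)\dif t+\dif B^H_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
driven by a fractional Brownian motion with known Hurst parameter $H$. The choice $f(x)=x$ gives the fractional Ornstein-Uhlenbeck process, and $f(x)=x^3-x$ gives motion in a double well.

For the maximum likelihood estimator we refer to Kleptsyna and Le Breton 2002 and Tudor and Viens 2007. Our subject is the least squares estimator
\begin{equation}\label{lse}
\hat\theta_T=\theta-\frac{\int_0^Tf(X_t)\dif B^H_t}{\int_0^Tf(X_t)^2\dif t},
\end{equation}
with the divergence integral, extended as in Cheridito and Nualart 2005 when $H\le\frac14$. This integral is an explicit function of the path and of $\theta$ (Proposition~\ref{formula}). So $\hat\theta_T$ is not itself computable, but $\hat\theta_T-\theta$ is a computable statistic for testing a given value of $\theta$. Marie 2023 builds a computable estimator, from several paths, on a representation of this kind.

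For $f(x)=x$ and $H\le\frac34$, asymptotic normality is due to Hu and Nualart 2010 and Hu, Nualart, and Zhou 2019a. For $H<\frac12$, Chen and Li 2018 obtained the Berry-Ess\'een bound $T^{-((1-2H)\wedge\frac12)}$, and Chen and Gu 2022 improved it to $T^{-1/2}$. For nonlinear $f$, Hu, Nualart, and Zhou 2019b proved strong consistency when $H>\frac14$ and $\inf f'>0$.

These results on \eqref{lse} concern convex potentials. When $H=\frac12$, the martingale central limit theorem shows that convexity is irrelevant to asymptotic normality. We ask whether the normal approximation is equally universal for $H<\frac12$. It is not, and one exponent determines how it fails. Put
\begin{equation}\label{Lambda}
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\E\exp\Big(-p\theta\int_0^tf'(X_u)\dif u\Big),\qquad
\alpha=\alpha(\theta)=\sup\{p>0:\Lambda(p)<0\}.
\end{equation}
Let $Z$ be standard normal. For $1<\alpha<2$, let $\zeta_\alpha$ be the centered stable variable with
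\[
\E e^{iu\zeta_\alpha}=\exp\int_0^\infty(e^{iuw}-1-iuw)\,\alpha w^{-\alpha-1}\dif w .
\]

\begin{thm}\label{main}
Let $H\in(0,\frac12)$, and let $f$ be a polynomial of odd degree $m\ge3$ with positive leading coefficient. Then $\Lambda(p)$ exists for all $p>0$, and $\alpha\in(1,\infty]$.
\begin{enumerate}
\item[(i)] If $\alpha<2$, there is a function $A_T$, regularly varying with index $1-1/\alpha$, such that $A_T(\hat\theta_T-\theta)\to\zeta_\alpha$ in law.
\item[(ii)] If $\alpha>2$, there is $\sigma>0$ such that, for every $\eps>0$ and all large $T$,
\[
\Delta(T):=\sup_{z\in\R}\Big|P\Big(\frac{\sqrt T}{\sigma}(\hat\theta_T-\theta)\le z\Big)-P(Z\le z)\Big|\le T^{-\frac{(\alpha-2)\wedge1}{2}+\eps}.
\]
If moreover $\alpha<\infty$, then $\Delta(T)\ge T^{-\frac{\alpha-2}{2}-\eps}$ for all large $T$.
\item[(iii)] The map $\theta\mapsto\alpha(\theta)\in(1,\infty]$ is continuous and tends to $\infty$ as $\theta\to0$. If $f$ has a zero at which $f'<0$, then $\alpha(\theta)\to1$ as $\theta\to\infty$. If $f'\ge0$, then $\alpha=\infty$.
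\end{enumerate}
\end{thm}

For $f(x)=x^3-x$, every $\alpha\in(1,\infty)$ therefore occurs. When $2<\alpha<3$, a bound of order $T^{-1/2}$ is false. When the wells are deep, $\sqrt T|\hat\theta_T-\theta|\to\infty$ in probability, so a test calibrated by the usual normal approximation rejects the true value with probability tending to one. This happens although $X$ has sub-Gaussian tails. We do not treat $\alpha=2$, identify the slowly varying factor in $A_T$, or remove the $\eps$ in (ii).

The heavy tails come from the Malliavin trace in \eqref{lse}, which contains a perpetuity built from the derivative of the flow. For independent coefficients, the tails of perpetuities were found by Kesten 1973 and Goldie 1991, and related stable limits by Kesten, Kozlov, and Spitzer 1975. Roitershtein 2007 treats Markovian coefficients. For Markovian flows, the role of the zero of $\Lambda$ goes back to Baxendale and Stroock 1988. Renewal and spectral theory are not directly available for \eqref{sde}, and even the existence of $\Lambda$ needs proof. The inequality $\alpha>1$ is a quantitative form of synchronization by noise. Synchronization without a rate is in Flandoli, Gess, and Scheutzow 2017, and Blessing Neam\c{t}u and Ghani Varzaneh 2025 prove that the Lyapunov exponent is negative for large noise in any dimension.

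Section~\ref{prelim} contains the tools and the plan of the proof, and Section~\ref{proof} the proof. The constants $c,C>0$ may vary and never depend on the time variables. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

\section{Preliminary}\label{prelim}
Let $B=B^H$ be two-sided, with Hilbert space $\FH$ of integrands and Malliavin derivative $D$. For $H<\frac12$, the norm of $\FH$ is a fractional Sobolev norm (see Jolis 2007):
\begin{equation}\label{norm}
\|\psi\|_\FH^2=\E B(\psi)^2=\frac{H(1-2H)}2\int_{\R^2}(\psi(t)-\psi(s))^2|t-s|^{2H-2}\dif s\dif t .
\end{equation}
For a finite union $E$ of bounded intervals, let $\FH_E$ be the closed span of the step functions supported in $E$. A random variable \emph{depends on $E$} if it is measurable with respect to $\{B(\psi):\psi\in\FH_E\}$. Keeping only $s\in E$, $t\notin E$ in \eqref{norm} gives
\begin{equation}\label{L2}
\|\psi\|_{L^2(\R)}^2\le C|E|^{1-2H}\|\psi\|_\FH^2,\qquad\psi\in\FH_E.
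\end{equation}
If $E,E'$ have measure at most $\ell$ and are at distance $d>0$, it follows that
\begin{equation}\label{far}
|\langle\psi,\psi'\rangle_\FH|\le d^{2H-2}\|\psi\|_{L^1}\|\psi'\|_{L^1}\le C(\ell/d)^{2-2H}\|\psi\|_\FH\|\psi'\|_\FH,\qquad\psi\in\FH_E,\ \psi'\in\FH_{E'}.
\end{equation}

Part (a) below is the inequality of Gebelein 1941. Part (b) is Theorem 1 of Chen, Dafnis, and Paouris 2015, extended to infinite dimension by martingale convergence.

\begin{thm}\label{gauss}
Let $F_i$ depend on $E_i$, and let $\psi_i$ range over $\FH_{E_i}$.

(a) If always $|\langle\psi_1,\psi_2\rangle|\le\rho\|\psi_1\|\|\psi_2\|$, then $|\Cov(F_1,F_2)|\le\rho\sqrt{\Var F_1\Var F_2}$. If $F_1$ has no component in the first chaos, $\rho$ can be replaced by $\rho^2$.

(b) Let $F_i\ge0$ and $q>0$. If always $\|\sum\psi_i\|^2\le q\sum\|\psi_i\|^2$, then $\E\prod F_i\le\prod(\E F_i^q)^{1/q}$. The same holds with both inequalities reversed.
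\end{thm}

\begin{corollary}
If $F_i\ge0$ depend on non-overlapping intervals, then
\begin{equation}\label{holder}
\E\prod F_i\le\prod\|F_i\|_2 .
\end{equation}
If $F_k$ depends on $[k-\ell,k+1]$ for integers $0\le k\le T$, where $\ell\ge1$, then
\begin{equation}\label{var}
\Var\sum F_k\le C\ell\sum\Var F_k .
\end{equation}
Suppose also that $\ell=\lceil(\log T)^2\rceil$, that the $F_k$ are centered and bounded in $L^2$, and that the $F_k^+$ are bounded in every $L^q$. Then for all $\eps,q>0$,
\begin{equation}\label{dev}
P\Big(\sum F_k>T^{1/2+\eps}\Big)=O(T^{-q}).
\end{equation}
\end{corollary}
\begin{proof}
For disjoint supports, at most two of the differences $\psi_i(t)-\psi_i(s)$ are nonzero. So (b) applies with $q=2$. Inequality \eqref{var} follows from (a) and \eqref{far}. For \eqref{dev} we may replace $F_k$ by $\tilde F_k=F_k\wedge T^{1/4}$. Split the indices modulo $\ell+1$ and put $\lambda=(2\ell+2)T^{-1/2}$. H\"older's inequality and \eqref{holder} give
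$\E\exp(T^{-1/2}\sum\tilde F_k)\le\prod(\E e^{\lambda\tilde F_k})^{1/(2\ell+2)}\le e^{C\ell}$. Markov's inequality concludes.
\end{proof}

The right side of \eqref{norm} dominates $\frac{H(1-2H)}2\sum_{k}\int_{[k,k+1]^2}(\psi(t)-\psi(s))^2\dif s\dif t$. This is the variance of $\int\psi\,\dif\beta$, where $\beta$ consists of independent Brownian bridges on the intervals $[k,k+1]$, multiplied by $\sqrt{H(1-2H)}$. Hence $B$ can be realized as
\begin{equation}\label{bridge}
B=\Xi+\beta,
\end{equation}
with $\Xi$ a continuous Gaussian process independent of $\beta$. For a path $w$, write $w^k=w_{k+\cdot}-w_k\in C[0,1]$, and let $O_k$ be its oscillation on $[k,k+1]$.

Put $b=-\theta f$ and $K=1\vee\sup b'$. There is $C_0\ge1$ with
\begin{equation}\label{drift}
b(x+\rho)-b(x)\le\min(K\rho,\,C_0-\rho^2),\qquad x\in\R,\ \rho\ge0 .
\end{equation}
So two solutions of $\dif Y=b(Y)\dif t+\dif w$ with the same continuous $w$ differ by at most $C$ after one time unit, whatever their initial values. Moreover $y_t=Y_t-w_t+w_k$ satisfies $|y|'\le-y^2$ on $[k,k+1]$ when $|y|\ge2O_k+C$. Thus
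\begin{equation}\label{apriori}
|Y_{k+1}|\le C(1+O_k),\qquad\sup_{[k,k+1]}|Y|\le|Y_k|+C(1+O_k).
\end{equation}
Let $X^{s,x}$ be the solution driven by $B$ that starts from $x$ at time $s$. Set
\[
S_{s,t}(Y)=\int_s^tb'(Y_u)\dif u\le K(t-s),\qquad J_{s,t}(Y)=e^{S_{s,t}(Y)},\qquad J_{s,t}=J_{s,t}(X).
\]
Then $\partial_xX^{s,x}_t=J_{s,t}(X^{s,x})$ and $DX_t=J_{\cdot,t}\one_{[0,t]}$.

For $\varphi\in C_c^\infty(\R)$ we have $\langle\psi,\varphi\rangle_\FH=\int\psi\,\mathcal A\varphi$, where
$\mathcal A\varphi(t)=H(1-2H)\int(\varphi(t)-\varphi(s))|t-s|^{2H-2}\dif s$ is bounded and integrable. The extended divergence $N_T=\int_0^Tb(X_t)\dif B_t$ is the unique square integrable functional of $B$ such that
\begin{equation}\label{dual}
\E[N_TF]=\int_0^T\E[b(X_t)\,\mathcal A(DF)(t)]\dif t
\end{equation}
for all polynomials $F$ in variables $B(\varphi)$, $\varphi\in C_c^\infty$. It is centered, and equals the usual divergence whenever that exists. The following formula uses the integration by parts that Chen and Li 2018 derived from Jolis 2007 for functions $h\one_{[0,t]}$.

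\begin{prop}\label{formula}
The integral $N_T$ exists, and
\begin{gather*}
N_T=\int_0^{X_T}b(x)\dif x-\int_0^T\big[b(X_t)^2+b'(X_t)\mathcal T_t\big]\dif t,\\
\mathcal T_t=HJ_{0,t}t^{2H-1}+H\int_0^t\partial_sJ_{s,t}\,(t-s)^{2H-1}\dif s .
\end{gather*}
\end{prop}
\begin{proof}
Let $\chi$ be an even mollifier of width $\eps$ and $\chi_t=\chi(\cdot-t)$. Let $X^\eps$ solve $\dot X^\eps_t=b(X^\eps_t)+B(\chi_t)$, $X_0^\eps=0$. Then
$\int_0^Tb(X^\eps_t)B(\chi_t)\dif t=\int_0^{X^\eps_T}b-\int_0^Tb(X_t^\eps)^2\dif t$. Gaussian integration by parts gives
\[
\E[Fb(X_t^\eps)B(\chi_t)]=\E[b(X^\eps_t)\langle DF,\chi_t\rangle]+\E[Fb'(X^\eps_t)\langle DX^\eps_t,\chi_t\rangle].
\]
We have $\langle\chi_s,\chi_t\rangle=k_\eps'(t-s)$, where $k_\eps=k*\chi*\chi$ and $k(u)=H\sgn(u)|u|^{2H-1}$. Since $k_\eps(0)=0$,
\[
\langle DX^\eps_t,\chi_t\rangle=J_{0,t}(X^\eps)k_\eps(t)+\int_0^t\partial_sJ_{s,t}(X^\eps)k_\eps(t-s)\dif s .
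\]
As $\eps\to0$, $k_\eps\to k$ in $L^1_{\rm loc}$ and $X^\eps\to X$ uniformly on $[0,T]$, with all moments bounded by \eqref{apriori}. Integrating in $t$ and passing to the limit gives \eqref{dual}.
\end{proof}

For $t\ge1$, integration by parts on $[0,t-1]$ gives
\[
\mathcal T_t=HJ_{t-1,t}+H\int_{t-1}^t\partial_sJ_{s,t}(t-s)^{2H-1}\dif s-H(1-2H)\int_0^{t-1}J_{s,t}(t-s)^{2H-2}\dif s .
\]
In the last term use $b'(X_t)J_{s,t}=\partial_tJ_{s,t}$, and integrate by parts in $t\in[s+1,T]$. With $c_H=H(1-2H)(2-2H)>0$ we obtain
\begin{equation}\label{decomp}
N_T=N'+N''_T+\int_1^T\Big[g_t(X)+c_H\int_0^{t-1}J_{s,t}(t-s)^{2H-3}\dif s\Big]\dif t .
\end{equation}
Here $N'$ depends on $[0,1]$ and has all moments, and
\begin{align*}
N_T''&=\int_0^{X_T}b(x)\dif x+H(1-2H)\int_0^{T-1}J_{s,T}(T-s)^{2H-2}\dif s,\\
g_t(X)&=-b(X_t)^2-H(1-2H)J_{t-1,t}-Hb'(X_t)\Big[J_{t-1,t}+\int_{t-1}^t\partial_sJ_{s,t}(t-s)^{2H-1}\dif s\Big].
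\end{align*}

We shall use Theorem 2.6 of Chen and Shao 2004 and Theorem 1.1 of Nourdin, Peccati, and Reinert 2009. Let $d_K$ denote the Kolmogorov distance.

\begin{thm}\label{stein}
(a) If $\xi_k$ are centered and $L$-dependent, $L\ge1$, $\Var\sum\xi_k=1$ and $2<p\le3$, then $d_K(\sum\xi_k,Z)\le CL^{p-1}\sum\E|\xi_k|^p$, with $C$ absolute.

(b) If $F\in\mathbb D^{2,4}$ is centered and has variance $1$ and a density, then
$d_K(F,Z)\le\sqrt{10}\,(\E\|D^2F\|_{\rm op}^4\,\E\|DF\|^4)^{1/4}$.
\end{thm}

Finally, \eqref{lse} reads
\begin{equation}\label{ratio}
\hat\theta_T-\theta=\theta N_T/Q_T,\qquad Q_T=\int_0^Tb(X_t)^2\dif t .
\end{equation}
The variables $g_t$ and $b(X_t)^2$ have bounded moments of all orders. The plan is to show that the positive double integral in \eqref{decomp} is a sum of almost local terms with regularly varying tails of index $\alpha$. Its coefficient $c_H$ vanishes at $H=\frac12$, which is why the Brownian case is different.

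\section{Proof of Theorem \ref{main}}\label{proof}
Lemmas \ref{sync}--\ref{local} concern the exponent $\alpha$ and localization, Lemmas \ref{split}--\ref{stable} the stable limit, and Lemmas \ref{variance}--\ref{BE} the normal approximation. The first applies the splitting argument of Dubins and Freedman 1966, conditionally on $\Xi$.

\begin{lem}\label{sync}
Let $\mathcal D_t=\sup_{x,x'}|X^{0,x}_t-X_t^{0,x'}|$. For every $q\ge1$, $\|\mathcal D_t\|_q\le Ce^{-ct}$ for $t\ge1$.
\end{lem}
\begin{proof}
Fix $R$. Let $h$ be the tent function with $h(0)=h(1)=0$ and $h(\frac12)=-A$. Let $Y$ be any solution driven by $h+e$, where $\sup|e|\le R+1$, and put $y=Y-e$. On $[0,\frac12]$ we have $y'\ge y^2-2A$ whenever $y\le-C_R$. So $y_{1/2}\ge-C_R(1+\sqrt A)$. On $[\frac12,1]$ we have $y'\ge2A-C_R$ whenever $y\le R+2$. For large $A$ it follows that $Y_1>0$ for all initial values. Likewise $-h$ forces $Y_1<0$.

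The bridge has full support. So there is $\eps>0$ such that, given $\Xi$ with $\sup|\Xi^k|\le R$, each of the events $\{X^{k,x}_{k+1}>0\ \forall x\}$ and $\{X^{k,x}_{k+1}<0\ \forall x\}$ has probability at least $\eps$. Let $\phi$ be bounded and nondecreasing. Then $x\mapsto\phi(X_{k+1}^{k,x})$ is nondecreasing, and on these two events its oscillation is at most $\sup\phi-\phi(0)$ and $\phi(0)-\inf\phi$ respectively. Hence $x\mapsto\E[\phi(X_{k+1}^{k,x})|\Xi]$ has oscillation at most $(1-\eps)\operatorname{osc}\phi$. For other $\Xi^k$ the oscillation does not increase.

Choose $R$ so that $\sup|B^k|$ and $\sup|\beta^k|$ each exceed $R/2$ with probability at most $\eta$. By \eqref{holder}, at least $n/2$ of the indices $0\le k<n$ have $\sup|\Xi^k|\le R$, except with probability $2\cdot2^n\eta^{n/8}$. Take $\eta$ small and iterate from $\phi=\one_{(u,\infty)}$. This gives
$P(\inf_xX_n^{0,x}<u<\sup_xX^{0,x}_n)\le Ce^{-cn}$. By \eqref{apriori} this probability is also at most $Ce^{-cu^2}$. Integration in $u$ yields $\E\mathcal D_n\le Ce^{-cn}$. Finally, $\mathcal D_t\le\min(C,e^K\mathcal D_{\lfloor t\rfloor})$.
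\end{proof}

Thus $\bar X_t=\lim_{s\to-\infty}X^{s,0}_t$ is a stationary solution, and for all $q$,
\begin{equation}\label{forget}
\|X^{s,0}_t-\bar X_t\|_q\le Ce^{-c(t-s)},\qquad t\ge s.
\end{equation}
The equation gives $\E b(\bar X_0)=0$. Also $\mu:=\E b(\bar X_0)^2>0$, since otherwise $\bar X$ would be constant in time. We write $\bar S=S(\bar X)$ and $\bar J=J(\bar X)$.

As $b'$ is unbounded below, we must control the drops of $S$. Let $V_k(w)$ be the supremum of $\sum_i(|w_{t_i}-w_{t_{i-1}}|-1)^+$ over partitions of $[k,k+1]$. The integrability of this truncated variation is known (Bednorz and \L ochowski 2015); we include a short proof.

\begin{lem}\label{drop}
A solution $Y$ driven by $w$ satisfies $\int_k^{k+1}|b'(Y_t)|\dif t\le C(1+|Y_k|+V_k(w))$. Moreover $\E\exp(cV_0(B)^{1+2H})<\infty$ for some $c>0$.
\end{lem}
\begin{proof}
Take $R\ge1$ with $xb(x)\le0$ for $|x|\ge R$, and let $C_R=\max_{[-R,R]}|b|$. Cut $[k,k+1]$ at the first time when $|Y|=R$, and then each time $Y$ reaches the opposite end of $[-R,R]$. Let $j$ be the number of cuts. A crossing of $[-R,R]$ in time $u$ needs an increment of $w$ of size at least $2R-C_Ru$. So $j\le1+C_R+V_k$. On each piece $I$, either $b(Y)\le C_R$ throughout or $b(Y)\ge-C_R$ throughout. Hence $\int_I|b(Y)|\le2C_R|I|+|\Delta_IY|+|\Delta_Iw|$, where $\Delta_I$ is the increment over $I$. Sum over the pieces, and use \eqref{apriori}, $O_k\le1+V_k$ and $|b'|\le C(1+|b|)$.

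Next let $\Sigma_j$ be the supremum of $\sum_{i\le j}\pm\Delta_{I_i}B$ over signs and non-overlapping $I_i\subset[0,1]$. H\"older continuity gives $\E\Sigma_j\le Cj^{1-H/2}$. By \eqref{norm}, each such sum has variance at most $2\sum|I_i|^{2H}\le2j^{1-2H}$. Gaussian concentration gives $P(\Sigma_j>j+y)\le\exp(-c(j+y)^{1+2H})$ for large $y$ and all $j$. Since $V_0\le\sup_j(\Sigma_j-j)^+$, the claim follows.
\end{proof}

Write $B_t=c\int((t-r)_+^{H-1/2}-(-r)_+^{H-1/2})\dif W_r$, and let $\mathcal F_s$ be generated by the increments of the Wiener process $W$ before $s$. Call $\xi$ \emph{admissible at $s$} if it is $\mathcal F_s$-measurable and $P(|\xi|>y)\le C_1e^{-y^2/C_1}$ for all $y>0$, where $C_1$ is a fixed large constant. By \eqref{apriori} this covers $\bar X_s$, all $X_s^{r,0}$, and constants in a given bounded set.

The next lemma replaces the Markov property. It uses a Girsanov coupling, as in Hairer 2005. The point here is to keep the shift of $B$ bounded, which makes its cost sublinear in time.

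\begin{lem}\label{memory}
Let $p>0$. There is $\delta>0$ with the following property. For all large $T$, all $t\in[0,T]$, all $\xi$ admissible at $s$, and all $\mathcal F_s$-measurable $\Phi\in[0,1]$, each of the numbers
\[
\E\big[\Phi\,J_{s,s+t}(X^{s,\xi})^p\big],\qquad\E\Phi\cdot\E J_{0,t}^p
\]
is at most $e^{T^{1-\delta}}$ times the other, plus $e^{-T^{1+\delta}}$. This is locally uniform in $\theta$.
\end{lem}
\begin{proof}
Take $s=0$. Build $B'$ from $W$ after time $0$ and an independent copy $W'$ before time $0$. Let $(\xi^1,w^1)$ and $(\xi^2,w^2)$ be the pairs $(\xi,B)$ and $(0,B')$ in either order, with solutions $Y^1,Y^2$. As $B'$ is independent of $\mathcal F_0$, it suffices to bound $\E[\Phi J_{0,t}(Y^1)^p]$ in terms of $\E[\Phi J_{0,t}(Y^2)^p]$. Since $J_{0,t}\le e^{KT}$, we may discard events of probability $Ce^{-cT^{1+c}}$.

Step 1. The memory is a small force. For $u>0$, the path $w^2-w^1$ has derivative
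\[
z(u)=\pm c\int_{-\infty}^0(u-r)^{H-3/2}\dif(W-W')_r .
\]
Integration by parts shows that $\sup_{u\ge1}|z(u)|$ is finite, so it has Gaussian tails. Put $\eta=(1-2H)/4$ and $t_0=T^{1-\eta}$. By scaling,
\[
P\Big(\sup_{u\ge t_0}|z(u)|>T^{-\eta}\Big)\le C\exp(-ct_0^{2-2H}T^{-2\eta})=C\exp(-cT^{1+2H\eta}).
\]
This event is determined by $\mathcal F_0$ and $W'$. We discard it, and put $v=0$ on it.

Step 2. A bounded control. Let $\tilde Y$ start from $\xi^2$ and be driven by $w^2+v$. We take $v=0$ on $[0,t_0]$ and $v'=-z+a$ on $[t_0,T]$. On the latter interval $\rho=\tilde Y-Y^1$ solves $\rho'=b(Y^1+\rho)-b(Y^1)+a$. Put $A=C_0+1$ and $r=\sqrt{C_0+A}$. A \emph{return} consists in using $a=-A\sgn\rho$ until $\rho=0$. By \eqref{drift} it lasts at most the initial value of $|\rho|$.

Use $a=0$ on $[t_0,t_0+1]$, after which $|\rho|\le C$, and make a return. Now $|v|\le C_2$ for a constant $C_2$. Put $R=C_2+A(r+1)+2$. From then on use $a=0$, which keeps $\rho=0$, except for a correction each time $v$ reaches $\pm R$. A correction consists of $a=\mp A$ for a time $r+1$, followed by a return.

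By \eqref{drift}, $|\rho|\le r$ during a correction, so its return lasts at most $r$. Thus $a$ moves $v$ towards $0$ by a net amount between $A\ge2$ and $A(r+1)$, while $z$ moves it by at most $1$. The correction ends with $|v|\le R-1$, and the next one starts at least $T^\eta$ later. On $[T,T+1]$ bring $v$ linearly to $0$, and keep it there.

This $v$ is adapted to the filtration enlarged by $W'$. It satisfies $|v|+|v'|\le C$ and $\int v'^2\le CT^{1-\eta}$. Moreover $\tilde Y=Y^1$ on $[0,T]$ outside at most $CT^{1-\eta}$ intervals $[k,k+1]$.

Step 3. Comparison of the exponents. By \eqref{holder} and Lemma~\ref{drop}, we may assume that $\sum_{0\le k\le T}V_k(w^2)^{1+2H}\le T^{1+H\eta}$. We may also assume $|\xi^2|\le T^{3/4}$. Note that $V_k(w^2+v)\le V_k(w^2)+C$. On the exceptional intervals use $b'(Y^1)\le K$, Lemma~\ref{drop} for $\tilde Y$, and \eqref{apriori}. H\"older's inequality then gives
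\[
S_{0,t}(Y^1)-S_{0,t}(\tilde Y)\le CT^{3/4}+C(T^{1-\eta})^{\frac{2H}{1+2H}}(T^{1+H\eta})^{\frac1{1+2H}}\le CT^{1-\frac{H\eta}{1+2H}}.
\]

Step 4. Change of measure. Adding $v$ to $w^2$ amounts to adding to $W$ the adapted drift $h(u)=c\int_0^u(u-r)^{-H-1/2}v'(r)\dif r$. By Plancherel's identity,
\[
\int_0^\infty h^2=c\int|\hat v(\omega)|^2|\omega|^{1+2H}\dif\omega\le C\|v\|_{L^2}^{1-2H}\|v'\|_{L^2}^{1+2H}\le CT^{1-\eta/2}.
\]
With $\mathcal L=\exp(-\int h\,\dif W-\frac12\int h^2)$, Girsanov's theorem gives
$\E[\mathcal L\Phi J_{0,t}(\tilde Y)^p]=\E[\Phi J_{0,t}(Y^2)^p]$. By the exponential martingale inequality, $\mathcal L\ge\exp(-2T^{1-\eta/8})$ except with probability $\exp(-cT^{1+\eta/4})$. Together with Step 3 this proves the lemma. All constants used are locally uniform in $\theta$.
\end{proof}

\begin{lem}\label{exponent}
The limit $\Lambda(p)$ exists, and uniformly over $s$ and admissible $\xi$,
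\begin{equation}\label{moments}
\log\E J_{s,s+t}(X^{s,\xi})^p=t\Lambda(p)+O(t^{1-\delta}),\qquad t\to\infty .
\end{equation}
Moreover $\alpha>1$, and Theorem~\ref{main}(iii) holds.
\end{lem}
\begin{proof}
Let $l(t)=\log\E J_{0,t}^p$. By Jensen's inequality and $b'\le K$, $|l(t)|\le Ct$. Lemma~\ref{memory} with $T=s+t$, $\xi=X_s$ and $\Phi=e^{-pKT}J_{0,s}^p$ gives
\[
|l(s+t)-l(s)-l(t)|\le C(s+t)^{1-\delta}.
\]
So $l(t)/t$ converges, by the subadditive lemma of de Bruijn and Erd\H os 1952. Repeated doubling gives $|l(t)-t\Lambda(p)|\le Ct^{1-\delta}$. The choice $\Phi=1$ then gives \eqref{moments}.

Since $\int_0^1J_{0,t}(X^{0,x})\dif x\le\mathcal D_t$, Lemma~\ref{sync} gives $\Lambda(1)<0$. The function $\Lambda$ is finite and convex, with $\Lambda(0)=0$. So $\alpha>1$, $\Lambda<0$ on $(0,\alpha)$, and $\Lambda>0$ on $(\alpha,\infty)$. As a locally uniform limit, $\Lambda(p)$ is continuous in $\theta$. Hence so is $\alpha$. If $f'\ge0$, then $J\le1$ and $\Lambda(p)\le\Lambda(1)<0$ for $p\ge1$.

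Let $\theta\to0$, and define $\kappa\to\infty$ by $\theta\kappa^{m-1+1/H}=1$. The process $Y_t=\kappa^{-1}X_{\kappa^{1/H}t}$ is driven by a standard fractional Brownian motion, has drift $\tilde b=-\kappa^{-m}f(\kappa\,\cdot)$, and has the same $\alpha$. We have $\tilde b'(y)\le o(1)-cy^{m-1}$ and $\sup_{[-1,1]}|\tilde b|\le C_3$. Let $E_k$ be the event that on $[k,k+1]$ the noise has increment larger than $C_3+2$ and $H/2$-H\"older seminorm at most $C_4$. It has positive probability for large $C_4$. On $E_k$, the path $Y$ visits $\{|y|>1\}$, and hence spends a time at least $c$ in $\{|y|\ge\frac12\}$. So $S_{0,n}\le o(1)n-c\sum_{k<n}\one_{E_k}$ for the rescaled equation. By \eqref{holder}, $\Lambda(p)<0$ for any fixed $p$ and small $\theta$.

Let $\theta\to\infty$. Suppose that $f(x_*)=0$ and $f'\le-\lambda<0$ on $I=[x_*-r,x_*+r]$. In the time scale $\theta t$ the equation is $\dif Y=-f(Y)\dif t+\theta^{-H}\dif B$. Solve it backwards from $Y_n=y$, where $|y-x_*|\le r/2$. While $Y\in I$, the backward equation contracts at rate at least $\lambda$, and variation of constants gives $|Y-x_*|\le r/2+C\theta^{-H}\max_{k<n}O_k$. So $Y$ stays in $I$ if all $O_k\le c\theta^H$. On that event, the change of variables from the initial value $x$ to $y$ gives $\int_IJ_{0,n}^p\dif x\ge re^{(p-1)\lambda n}$ for $p>1$. The Gaussian correlation inequality (Royen 2014) and \eqref{moments} yield
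\[
\Lambda(p)/\theta\ge(p-1)\lambda+\log P(O_0\le c\theta^H),
\]
which is positive for large $\theta$.
\end{proof}

Define the stationary processes
\[
R_t=\int_{-\infty}^{t-1}\bar J_{s,t}(t-s)^{2H-3}\dif s,\qquad G_t=g_t(\bar X)+c_HR_t .
\]
For $\ell\ge1$, define $g_t^\ell,R^\ell_t,G_t^\ell$ in the same way from $X^{t-\ell,0}$, integrating over $s\ge t-\ell$. They depend on $[t-\ell,t]$.

\begin{lem}\label{local}
Let $1\le p<\alpha$. Then $R_t\in L^p$, $\|R_t-R^\ell_t\|_p+\|G_t-G_t^\ell\|_p\le Ce^{-c\ell}$, and
\begin{equation}\label{stat}
\Big\|N_T-\int_0^TG_t\dif t\Big\|_p\le C,\qquad\E G_0=0.
\end{equation}
For $\ell=\lceil(\log T)^2\rceil$ there are centered $F_k$ depending on $[k-\ell,k+1]$ such that $\|F_k\|_p\le C$ and $\|N_T-\sum_{0\le k\le T}F_k\|_p=O(T^{-q})$ for all $q$. Finally, for all $\eps,q>0$,
\begin{equation}\label{denom}
P(|Q_T-\mu T|>T^{1/2+\eps})=O(T^{-q}).
\end{equation}
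\end{lem}
\begin{proof}
By \eqref{moments}, both $\bar J_{t-u,t}$ and $J_{t-u,t}(X^{t-\ell,0})$ have $L^p$ norm at most $Ce^{-cu}$. We use this for $u>\eta\ell$. For $u\le\eta\ell$, \eqref{forget} bounds their difference in every $L^q$ by $Ce^{K\eta\ell-c(1-\eta)\ell}$. A small $\eta$ gives the bound for $R$. The same argument applies to $N_T''$. For $g_t$ and $b(X_t)^2$, \eqref{forget} gives such a bound in every $L^q$.

The integrand in \eqref{decomp} is $G_t^t$, so \eqref{stat} follows, using $\E N_T=0$. To obtain $F_k$, integrate $G_t^{t\wedge\ell}$ over $[k,k+1]\cap[1,T]$, add $N'$ to the first term and the localized $N_T''$ to the last, and center. Localize $Q_T$ likewise and apply \eqref{dev} with both signs to get \eqref{denom}.
\end{proof}

We now extract independent uniform summands from $\bar S$, by a splitting in the manner of Nummelin 1978.

\begin{lem}\label{split}
For every $Q>0$ there is $\eps>0$ with the following property. Let $I=[i,i']$ have integer endpoints, and let $\nu=\lfloor|I|/2\rfloor$. On an extension of the probability space there are an event $\Omega_I$ with $P(\Omega_I^c)\le4e^{-Q|I|}$, a variable $S'$, and independent variables $U_1,\dots,U_\nu$, uniform on $[0,1]$, such that
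\[
\bar S_{i,i'}=S'+\eps(U_1+\dots+U_\nu)\quad\text{on }\Omega_I ,
\]
and $(U_j)$ is independent of $\big(\one_{\Omega_I},S',(\bar X_t)_{t\notin(i,i')}\big)$.
\end{lem}
\begin{proof}
Step 1. A density. Let $Y$ start from $x$ and be driven by $z+\beta^0$ on $[0,1]$. The map $\Psi(x,z,\beta^0)=(Y_1,S_{0,1}(Y))$ is $C^1$. For $\rho\in C^1$ with $\rho(0)=0$, the perturbation $h=\rho-\int_0^\cdot b'(Y)\rho$ of the noise changes $Y$ by $\rho$ to first order. So $h(1)$ and the two components of the variation of $\Psi$ are
\[
\rho(1)-\int_0^1b'(Y)\rho,\qquad\rho(1),\qquad\int_0^1b''(Y)\rho .
\]
For each $(x,z)$, $Y$ is almost surely not constant. The polynomials $b'$ and $b''$ are linearly independent on every interval, so these three functionals of $\rho$ are linearly independent. Hence, almost surely, the derivative of $\Psi$ is onto $\R^2$ along perturbations with $h(0)=h(1)=0$.

Expand $\beta^0$ in its sine series. The set of $(x,z,\beta^0)$ where the derivative is onto is open. Cover it by countably many open sets, on each of which $\Psi$ is injective with nonzero Jacobian as a function of two fixed Gaussian coefficients. Take a subordinate continuous partition of unity. In each piece, change variables in these two coefficients and integrate out the rest of $\beta^0$. By the implicit function theorem and Fatou's lemma, $\Psi$ has a density $q(x,z;y,s)$ that is lower semicontinuous in all its variables.

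For $\eps=2^{-j}$, let $q_\eps(x,z;y,s)$ be the minimum of $q(x,z;y,\cdot)$ over the closure of the dyadic cell of length $\eps$ containing $s$. Then $q_\eps\uparrow q$. The mass of $q_\eps$ is lower semicontinuous in $(x,z)$ and increases to $1$. Therefore it converges uniformly on compact sets.

Step 2. Splitting. Given $\Xi$ and the earlier bridges, generate $(\bar X_{k+1},\bar S_{k,k+1})$ successively for $i\le k<i'$ as follows. With probability equal to the mass of $q_\eps(\bar X_k,\Xi^k;\cdot)$, put $\iota_k=1$, draw $\bar X_{k+1}$ and the cell from the normalized $q_\eps$, and place $\bar S_{k,k+1}$ in its cell with a fresh uniform variable. Otherwise put $\iota_k=0$ and draw from the normalized $q-q_\eps$. Then draw $\beta^k$ from its conditional law. The uniform variables do not affect the $\iota_k$, the cells, the $\bar X_k$, or the path outside $I$. Let $\Omega_I=\{\sum\iota_k\ge\nu\}$. Use the first $\nu$ uniform variables as $U_j$, completed by fresh ones off $\Omega_I$, and put everything else into $S'$.

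Given $\eta>0$, take a compact $\mathcal K\subset C[0,1]$ that $B^0$ and $\beta^0$ each miss with probability at most $\eta$. If $B^{k-1},B^k,\beta^k\in\mathcal K$, then $(\bar X_k,\Xi^k)$ lies in a fixed compact set, by \eqref{apriori}. Choose $\eps$ so that $q_\eps$ has mass at least $1-\eta$ on that set. Off $\Omega_I$, one of four things happens for more than $|I|/8$ indices $k$: $B^{k-1}\notin\mathcal K$, or $B^k\notin\mathcal K$, or $\beta^k\notin\mathcal K$, or $\iota_k=0$ within the compact set. By \eqref{holder} and successive conditioning, $P(\Omega_I^c)\le4\cdot2^{|I|}\eta^{|I|/16}$. Take $\eta$ small.
\end{proof}

The next lemma is the tail theorem. Its strategy of deriving a ratio limit from an exponential rate and many local modifications is that of Kesten 1963.

\begin{lem}\label{tail}
Let $\alpha<\infty$ and $\tau_n(y)=P(\int_0^nR_t\dif t>y)$. As $y\to\infty$, uniformly in $1\le n\le(\log y)^5$,
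\begin{equation}\label{rv}
\tau_n(y)=y^{-\alpha+o(1)},\qquad\frac{\tau_n(\lambda y)}{\tau_n(y)}\to\lambda^{-\alpha}\quad(\lambda>0).
\end{equation}
There is also $A$ such that, if $E_1,E_2$ are intervals of length at most $(\log y)^5$ at distance more than $A\log y$, then for large $y$,
\begin{equation}\label{two}
P\Big(\int_{E_1}R_t\dif t>y,\ \int_{E_2}R_t\dif t>y\Big)\le y^{-3\alpha/2}.
\end{equation}
\end{lem}
\begin{proof}
Put $x=\log y$. Regard $M=\int_0^nR_t\dif t$ as the total mass of the measure $\bar J_{s,t}(t-s)^{2H-3}\dif s\dif t$ on intervals $[s,t]$ with $t\in[0,n]$ and $t-s\ge1$.

Step 1. The exponent. The upper bound follows from $\|M\|_p\le Cn$ for $p<\alpha$. For the lower bound take $p>\alpha$ at which $\Lambda$ is differentiable. Then $\Lambda(p)>0$ and $\gamma=\Lambda'(p)>0$. By \eqref{moments} and Chernoff's bound, $\bar S_{0,u}/u\to\gamma$ in probability under the law tilted by $\bar J_{0,u}^p$. So for $\eta>0$ and large $u$,
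\[
P(\bar S_{0,u}\ge(\gamma-\eta)u)\ge e^{-p(\gamma+\eta)u}.
\]
Removing a piece of length $r$ from an interval lowers $\bar S$ by at most $Kr$. Therefore $M\ge e^{-2K}u^{2H-3}\bar J_{1-u,1}$. Take $u=(1+\eta)x/(\gamma-\eta)$, then let $\eta\downarrow0$ and $p\downarrow\alpha$. This proves the first part of \eqref{rv}.

Call a quantity \emph{negligible} if it is $O(y^{-\alpha-c})$ for some $c>0$. Even after multiplication by a power of $x$, it is $o(\tau_n(y))$.

Step 2. There is only one excursion. Call $[s,t]$ \emph{high} if $\bar S_{s,t}\ge0.9x$, and put $L=\lfloor x/(30K)\rfloor$. A high interval has length at least $27L$. Let $\mathcal E$ be the event that all high intervals ending in $E_1\cup E_2$ have length at most $Ax$, and any two of them overlap in length at least $3L$. We claim that $P(\mathcal E^c)\le y^{-3\alpha/2}$ for suitable $A$, wherever $E_1$ and $E_2$ are located.

Rounding an interval inwards to integer endpoints lowers $\bar S$ by at most $2K$. Since $P(\bar S_{0,u}\ge0)\le Ce^{-cu}$, the first requirement fails with probability at most $y^{-2\alpha}$ if $A$ is large. If only the second fails, remove the overlap from one of the two intervals. We get two non-overlapping integer intervals, each with $\bar S\ge0.8x-2K$. There are only polynomially many choices in $x$. Apply Lemma~\ref{memory} with $T=Ax$ and $p=0.95\alpha$, taking for $\Phi$ the indicator of the event on the earlier interval. Each choice has probability at most $e^{-1.6px+o(x)}$. This proves the claim.

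The intervals that are not high have total mass at most $Cx^5y^{0.9}$. So \eqref{two} follows. From now on $E_1=E_2=[0,n]$.

Step 3. A ratio limit. Let $I$ have integer endpoints and length $L$ or $2L$. Let $M_I\le M$ be the mass of the intervals containing $I$. We claim that for every $\eta>0$, uniformly in $I$ and in $h$ from a bounded set,
\begin{equation}\label{ratioI}
|P(M_I>e^hy)-e^{-\alpha h}P(M_I>y)|\le C\eta P(M_I>y)+\text{negligible}.
\end{equation}
Indeed, $M_I$ is the product of $\exp\int_Ib'(\bar X)$ and a function of the path outside $I$. By Lemma~\ref{split}, on an event $\Omega_I$ whose complement has negligible probability,
\[
\log M_I=Y+\Sigma,\qquad\Sigma=\eps(U_1+\dots+U_\nu),\qquad\nu\ge cx,
\]
with $\Sigma$ independent of $(Y,\one_{\Omega_I})$.

Let $\kappa(p)=\log\E e^{p\eps U_1}$ and $u_*=\kappa'(\alpha)$. The function $\psi_\nu(u)=-\log P(\Sigma>u)$ is convex, since $\Sigma$ has a log-concave density. By Cram\'er's theorem, $\psi_\nu(\nu u)/\nu$ converges near $u_*$ to the Legendre transform of $\kappa$, whose derivative at $u_*$ is $\alpha$. By convexity there is $r>0$ such that, for large $\nu$, $|\psi_\nu'(u)-\alpha|\le\eta$ whenever $|u-\nu u_*|\le4r\nu$. Conditioning on $Y$ proves \eqref{ratioI} for the events intersected with
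\[
\Omega'=\Omega_I\cap\{|x-Y-\nu u_*|\le3r\nu\}.
\]
On $\Omega_I\setminus\Omega'$, the inequality $M_I>e^hy$ forces $\log M_I>x+r\nu$ or $|\Sigma-\nu u_*|>r\nu$. Take $p<\alpha$ with $|\kappa'(p)-u_*|\le r/2$. The first case has probability at most $y^{-p}e^{-pr\nu}\E M^p$. For the second, use Markov's inequality, independence, and Hoeffding's inequality under the law tilted by $e^{p\Sigma}$. It contributes at most $Cy^{-p}\exp(-\nu r^2/2\eps^2)\,\E M^p$. Both bounds are negligible for $p$ close to $\alpha$.

Step 4. Locating the excursion. Let $I_i=[iL,(i+1)L]$ range over the grid intervals in $[-Ax,n]$. Write $M_i=M_{I_i}$ and $M_{i,i+1}=M_{I_i\cup I_{i+1}}$. A star denotes the part of a mass carried by high intervals. On $\mathcal E$, the high intervals, if there are any, have a common part of length at least $3L$. It contains some $I_{i_0}$. Hence $M_{i_0}^*=M^*$, and $M^*_{i,i+1}$ equals $M_i^*$ for $i<i_0$ and $M^*_{i+1}$ for $i\ge i_0$. For any $\phi$ with $\phi(0)=0$, telescoping gives
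\[
\phi(M^*/y)=\sum_i\big[\phi(M_i^*/y)-\phi(M^*_{i,i+1}/y)\big]\quad\text{on }\mathcal E.
\]
At most $2Ax/L\le C$ of the $M_i^*$ are nonzero on $\mathcal E$. In particular $\sum_iP(M_i>y)\le C\tau_n(y)$.

Let $\phi$ be smooth, with $\phi'\ge0$ compactly supported in $(0,\infty)$. On $\mathcal E$, removing the stars changes the identity by at most $Cx^5y^{-0.1}\one_{\{M>cy\}}$. This has negligible expectation, and the contribution of $\mathcal E^c$ is negligible too. So \eqref{ratioI} gives
\[
\E\phi(M/y)=\Theta\int_0^\infty\phi'(\lambda)\lambda^{-\alpha}\dif\lambda+o(\tau_n(y)),\qquad\Theta=\sum_i\big[P(M_i>y)-P(M_{i,i+1}>y)\big],
\]
where $0\le\Theta\le C\tau_n(y)$. Approximating $\one_{(\lambda,\infty)}$ from both sides yields $\tau_n(\lambda y)=\lambda^{-\alpha}\Theta+o(\tau_n(y))$. The case $\lambda=1$ shows that $\Theta\sim\tau_n(y)$, which proves \eqref{rv}.
\end{proof}

\begin{lem}\label{stable}
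If $\alpha<2$, then $N_T/(c_Ha_T)\to\zeta_\alpha$ in law, for some $a_T$ that is regularly varying with index $1/\alpha$.
\end{lem}
\begin{proof}
Put $\ell=\lceil(\log T)^2\rceil$, $n=\ell^2$ and $a=a_T=\inf\{y:\tau_n(y)\le n/T\}$. For $0\le j<\lfloor T/n\rfloor$ let $Y_j=\int_{jn}^{(j+1)n}R^\ell_t\dif t$. The errors made in replacing $R$ by $R^\ell$ are $O(T^{-q})$ in $L^1$ for all $q$. Hence Lemma~\ref{tail} gives
\[
a=T^{1/\alpha+o(1)},\qquad\frac TnP(Y_0>\lambda a)\to\lambda^{-\alpha}.
\]
By \eqref{var}, the centered integral of $g^\ell$ is $O(\sqrt{\ell T})=o(a)$ in $L^2$. By \eqref{stat}, it remains to study $a^{-1}\sum(Y_j-\E Y_j)$.

Step 1. No clustering. Fix $\eps>0$ and let $\pi_j=P(Y_0>\eps a,\,Y_j>\eps a)$. For $j\ge2$, \eqref{two} gives $\pi_j\le T^{-3/2+o(1)}$. It also gives $\pi_1\le\pi+T^{-3/2+o(1)}$, where $\pi=P(\int_0^\ell R_t^\ell\dif t>\eps a/2)$. Now $Y_0$ dominates $\lfloor\ell/2\rfloor$ copies of this integral that depend on non-overlapping intervals. By \eqref{holder}, $P(Y_0\le\eps a/2)\le(1-\pi)^{\lfloor\ell/2\rfloor/2}$. So $\pi=O(n/(\ell T))$ and $\pi_1=o(n/T)$.

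Step 2. Large terms. We show that $\sum_j\delta_{Y_j/a}$ converges on $(\eps,\infty]$ to the Poisson process with intensity $\alpha w^{-\alpha-1}\dif w$, by computing its factorial moment measures. Group $k$ distinct indices into clusters by linking those at distance at most $T^{1/(4k)}$. By \eqref{far}, Theorem~\ref{gauss}(b) applies to the clusters in both directions, with $q=1\pm O(T^{-1/(4k)})$. Raising a number between $T^{-2}$ and $1$ to the power $1/q$ multiplies it by $1+o(1)$. So the tuples with only singleton clusters give the Poisson limit.

For the other tuples the upper bound factorizes over the clusters. After summation over its positions, a singleton contributes $O(1)$, and a pair of adjacent indices contributes $o(1)$. Any other cluster contains two non-adjacent indices and contributes at most $CT^{5/4}T^{-3/2+o(1)}$. So these tuples vanish in the limit.

Step 3. Small terms and centering. Take $\eta>0$ with $1<\alpha-\eta$ and $\alpha+2\eta<2$. Iterating \eqref{rv} with $\lambda=2$ gives
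\[
\frac Tn\tau_n(y)\le C\max\{(y/a)^{-\alpha-\eta},(y/a)^{-\alpha+\eta}\},\qquad y\ge a^{\eta}/2 .
\]
Consequently $\frac T{na}\E[Y_0;Y_0>\eps a]\to\int_\eps^\infty\alpha w^{-\alpha}\dif w$. By \eqref{var}, with time rescaled by $n$,
\[
a^{-2}\Var\sum_jY_j\one_{\{Y_j\le\eps a\}}\le\frac{CT}{na^2}\E[Y_0^2;Y_0\le\eps a]\le C\eps^{2-\alpha-\eta}+o(1).
\]
Letting $T\to\infty$ and then $\eps\to0$ gives the limit $\zeta_\alpha$.

The same argument on $[0,\lambda T]$, with unchanged $\ell,n,a$, gives $N_{\lambda T}/(c_Ha_T)\to\lambda^{1/\alpha}\zeta_\alpha$. By convergence of types, $a_{\lambda T}/a_T\to\lambda^{1/\alpha}$.
\end{proof}

\begin{lem}\label{variance}
If $\alpha>2$, then $\|N_T\|_2=\sigma_0\sqrt T+O(1)$ for some $\sigma_0>0$.
\end{lem}
\begin{proof}
Step 1. Non-degeneracy. For $\varphi\in C_c^\infty$, put $\varphi_k=\varphi(\cdot-k)$ and $P_k=B(\varphi_k)^2-\|\varphi\|_\FH^2$. By \eqref{dual} and Gaussian integration by parts,
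\[
\E[N_TP_k]=2\int_{0<s<t<T}\E[b'(X_t)J_{s,t}]\,\mathcal A\varphi_k(s)\mathcal A\varphi_k(t)\dif s\dif t .
\]
Let $r(u)=\E\bar J_{0,u}$. The expectation inside is $O(e^{-c(t-s)})$, and it tends to $r'(t-s)$ as $s\to\infty$ with $t-s$ fixed. So $T^{-1}\E[N_T\sum_{0\le k\le T}P_k]$ tends to
$\gamma=\int_{\R^2}r'(|t-s|)\mathcal A\varphi(s)\mathcal A\varphi(t)\dif s\dif t$.
Since $\int_\R r'(|u|)\dif u=-2$, we have $\gamma\ne0$ if $\varphi$ is a wide enough dilation of a fixed nonzero function. As $\Var\sum P_k\le CT$, the Cauchy--Schwarz inequality gives $\liminf\|N_T\|_2^2/T>0$.

Step 2. The expansion. Write $G=G^1+\sum_{j\ge1}(G^{j+1}-G^j)$. Lemma~\ref{local}, \eqref{far} and Theorem~\ref{gauss}(a) give $\Cov(G_0,G_t)=O(t^{2H-2})$. So $\Var\int_0^TG_t\dif t=\sigma_0^2T+O(T^{2H})$. By \eqref{stat} and Step 1, this suffices when $H\le\frac14$.

Let $H>\frac14$. After removal of the first chaos, the covariance is $O(t^{4H-4})$, and the variance of the integral is linear in $T$ up to $O(1)$. It remains to bound the first chaos component of $N_T$. By \eqref{dual} this is $B(e\one_{[0,T]})$, where $e(t)=\E b(X_t)$. By \eqref{forget}, $|e(t)|\le C\exp(-ct)$. Also $|e(t)-e(s)|\le C|t-s|^H$. Therefore $|e(t)-e(s)|\le C\exp(-cs)|t-s|^{1/4}$ for $0\le t-s\le1$. Since $H>\frac14$, \eqref{norm} shows that $\|e\one_{[0,T]}\|_\FH$ is bounded.
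\end{proof}

\begin{lem}\label{BE}
If $2<p<\alpha$ and $p\le3$, then $d_K(N_T/(\sigma_0\sqrt T),Z)\le CT^{1-p/2+2\eps}$ for every small $\eps>0$.
\end{lem}
\begin{proof}
By Lemmas \ref{local} and \ref{variance}, we may study $F=T^{-1/2}\sum F_k$, whose variance is $\sigma_0^2+O(T^{-1/2})$.

Step 1. Separation of scales. Take $0\ne\varphi\in C_c^\infty(-\frac12,\frac12)$ and a white noise $\mathcal W$ on $\R\times(0,\infty)$. By scaling, we can realize $B$ as
\[
B_t=c\int\Big[\varphi\Big(\frac{t-u}r\Big)-\varphi\Big(\frac{-u}r\Big)\Big]r^{H-1}\mathcal W(\dif u,\dif r).
\]
This embeds $\FH$ in $L^2(\dif u\dif r)$. Put $L=\lceil T^\eps\rceil$. Let $\Pi$ be the projection onto $\{r>L\}$, and $\mathcal G$ the $\sigma$-field of that part of $\mathcal W$. Given $\mathcal G$, the $F_k$ are $2L$-dependent. Young's inequality gives $\|\Pi\psi\|^2\le CL^{2H-1}\|\psi\|^2_{L^2(\R)}$. Suppose that $\psi_i\in\FH_{E_i}$, that $|E_i|\le2\ell+2$, and that each point lies in at most $j$ of the $E_i$. Then by \eqref{L2},
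\begin{equation}\label{frame}
\Big\|\Pi\sum\psi_i\Big\|^2\le j\rho^2\sum\|\psi_i\|_\FH^2,\qquad\rho^2=C(\ell/L)^{1-2H}.
\end{equation}

Step 2. Smoothing. Let $Y\in L^{p/2}$ depend on one such set $E$, and let $I_j(y_j)$ be its chaos components. By hypercontractivity, $\|I_j(y_j)\|_2\le(p/2-1)^{-j/2}\|Y\|_{p/2}$. We have $\E[Y|\mathcal G]=\sum_jI_j(\Pi^{\otimes j}y_j)$. Hence $D^i\E[Y|\mathcal G]=\Pi^{\otimes i}\xi^i(Y)$ for $i=0,1,2$, where
\[
\xi^i(Y)=\sum_{j\ge i}\frac{j!}{(j-i)!}I_{j-i}\big((\Pi^{\otimes(j-i)}\otimes\mathrm{Id})y_j\big)\in\FH_E^{\otimes i}.
\]
For $q\ge2$, the $j$-th term has $L^q$ norm at most $(q-1)^{j/2}j^{i/2}\rho^{j-i}\|I_j(y_j)\|_2$. Since $\rho\to0$, we get $\|\xi^i(Y)\|_q\le C_q\|Y\|_{p/2}$ for large $T$.

Let $\mathsf m=\E[F|\mathcal G]$ and $\mathsf v=\Var(F|\mathcal G)$. We have $\ell\rho^2\to0$. So \eqref{frame} shows that $\|D\mathsf m\|\to0$ in $L^4$. Applying \eqref{frame} and its adjoint, we also get
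\[
\|D^2\mathsf m\|_{\rm op}\le T^{-1/2}\max_k\|\xi^2(F_k)\|,
\]
which is $O(T^{-1/2+\eps})$ in $L^4$. By the Poincar\'e inequality, $\Var\mathsf m\to0$, and thus $\E\mathsf v\to\sigma_0^2$. Next,
\[
\mathsf v=\frac1T\sum_{|j-k|\le2L}\big(\E[F_jF_k|\mathcal G]-\E[F_j|\mathcal G]\E[F_k|\mathcal G]\big),\qquad\|F_jF_k\|_{p/2}\le C.
\]
There are $O(TL)$ terms, and each point lies in $O(L\ell)$ of the associated sets. The Poincar\'e inequality and \eqref{frame} give $\Var\mathsf v\le CL^2/T$.

Step 3. Two normal approximations. Apply Theorem~\ref{stein}(a) conditionally on $\mathcal G$, on the event $\{\mathsf v\ge\sigma_0^2/2\}$. Its complement has probability $O(L^2/T)$. With $Z$ independent of $\mathcal W$,
\[
d_K(F,\mathsf m+\sqrt{\mathsf v}Z)\le CL^2T^{1-p/2}.
\]
Replacing $\mathsf v$ by $\E\mathsf v$ costs at most $C\sqrt{\Var\mathsf v}\le CLT^{-1/2}$. Finally, $\mathsf m+\sqrt{\E\mathsf v}\,Z$ has a density and the same variance as $F$. By Theorem~\ref{stein}(b), its distance from $\sigma_0Z$ is $O(T^{-1/2+\eps})$.
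\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The existence of $\Lambda$, the bound $\alpha>1$ and part (iii) are Lemma~\ref{exponent}. Part (i) follows from \eqref{ratio}, \eqref{denom} and Lemma~\ref{stable}, with $A_T=\mu T/(\theta c_Ha_T)$.

For (ii), put $\sigma=\theta\sigma_0/\mu$, so that
\[
\frac{\sqrt T}\sigma(\hat\theta_T-\theta)=\frac{N_T}{\sigma_0\sqrt T}\cdot\frac{\mu T}{Q_T}.
\]
Multiplying $z$ by $1+O(T^{-1/2+\eps})$ changes $P(Z\le z)$ by $O(T^{-1/2+\eps})$, uniformly in $z$. So the upper bound follows from \eqref{denom} and Lemma~\ref{BE}, with $p$ close to $\alpha\wedge3$.

For the lower bound, let $\alpha<\infty$, $y=T^{1/2+2\eps}$ and $\ell=\lceil(\log T)^2\rceil$. Put $r_k=\int_k^{k+1}R_t^\ell\dif t$ for $0\le k<\lfloor T\rfloor$, and $\Omega_T=\{\max_kr_k>2y\}$. By \eqref{rv}, and \eqref{holder} applied to every $(\ell+1)$-th index,
\[
P(\Omega_T)\ge1-\big(1-y^{-\alpha+o(1)}\big)^{\lfloor T/(\ell+1)\rfloor/2}=Ty^{-\alpha+o(1)} .
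\]
Since $\E(r_k-y)^+\le C/y$, on $\Omega_T$ we have
\[
\sum(r_k-\E r_k)\ge y+\sum\big(r_k\wedge y-\E[r_k\wedge y]\big)-CT/y .
\]
The terms of the last sum are bounded below and bounded in $L^2$. By \eqref{dev}, this sum exceeds $-T^{1/2+\eps}$ except with probability $O(T^{-q})$. The same holds for the centered integral of $g^\ell$. Now use \eqref{stat} and \eqref{denom}. For any $p<\alpha$, outside an event of probability $O(y^{-p})$, the event $\Omega_T$ implies $N_T\ge c_Hy/2$ and $Q_T\le2\mu T$. With $p$ close to $\alpha$, it follows that
\[
P\Big(\frac{\sqrt T}\sigma(\hat\theta_T-\theta)>cT^{2\eps}\Big)\ge T^{1-\alpha/2-2\alpha\eps+o(1)}.
\]
The probability $P(Z>cT^{2\eps})$ decays faster than any power of $T$. As $\eps$ is arbitrary, the lower bound follows.
\end{proof}

\end{document}
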